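# Randomized Kernels That Are Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits per entry are needed to quantize an $m\times m$ Gram matrix, without bias off the diagonal, if the result must again be positive semidefinite with entries of the same order of magnitude. The answer is $\log_2\log m\pm O(1)$, and no choice of number format lowers it. For fixed-point formats we determine the trade-off up to constant factors: if the range of the entries may grow by a factor $1+\epsilon$, then $\Theta(\epsilon^{-3}\log m)$ levels are necessary and sufficient. One ingredient is a dimension-free theorem on integer matrices: every positive semidefinite integer matrix $Z$ is the covariance of a random vector with $|\zeta_i|\le 2\sqrt\pi\,Z_{ii}$.

## 1 Introduction

A kernel method sees its $m$ training points only through the Gram matrix $K_{ij}=k(x_i,x_j)$. Achlioptas, McSherry and Schölkopf [1] proposed replacing $k$ by a *randomized kernel*, a cheaper random function with expectation $k$. For instance, they round each entry of $K$ independently to a single bit and show that the leading eigenspaces survive.

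The rounded matrix, however, is in general indefinite, so this randomized kernel is not a kernel. It has no feature space, and the SVM program built from it is not convex. Adding a multiple of the identity repairs this, but the multiple required is typically of order $\sqrt m$, which dwarfs the entries themselves. Can a randomized kernel be coarsely quantized, bounded and positive semidefinite all at once?

The one-bit case is known in another language. A positive semidefinite sign matrix has rank one, and the Grothendieck inequality for the complete graph [3, 8, 15, 16] says that its entries must be scaled up by $\Theta(\log m)$ in the worst case. That inequality has been extended to higher rank [7], where the entries are real numbers. There are also constructions that quantize feature vectors [2, 21], and Tropp [19] writes well-conditioned matrices as positive combinations of integer outer products with polynomially large entries. We know of no earlier lower bound for our question beyond the one-bit case. The obstacle is that a matrix with few distinct entries can have any rank, and its feature vectors need not be quantized at all.

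In this paper we settle the question. Let $B(m,q)$ be the factor by which the range of the entries must grow when $2q+1$ equally spaced levels are available. We prove that, for large $m$ and $q\le m^{1/50}$,

$$B(m,q)=1+\Theta\!\left(\Big(\frac{\log m}{q}\Big)^{1/3}+\frac{\log m}{q}\right).\tag{1}$$

We begin with the upper bound, which combines standard tools. Our main contribution is three lower bounds. The first holds for each individual matrix, and says that these levels gain at most a factor $4\pi q$ over a single bit. The second shows that bounded range requires $\Omega(\log m)$ levels however they are spaced. The third shows that the exponent $1/3$ is correct.

## 2 Proper Randomizations

Throughout, a *Gram matrix* $K$ is an $m\times m$ positive semidefinite (PSD) matrix with $K_{ii}\le1$, where $m\ge 2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants.

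A *proper randomization* of $K$ with *range* $b$ is a random PSD matrix $\widehat K$ with entries in $[-b,b]$ such that

$$\mathbf E\,\widehat K_{ij}=K_{ij}\qquad\text{for all } i\ne j .$$

The diagonal has to be exempt: if $\mathbf E\widehat K=K=xx^T$, then $\widehat K$ is almost surely a multiple of $K$ and nothing has been quantized. We may always raise the diagonal of $\widehat K$ to $b$. For a kernel with unit diagonal this gives $\mathbf E\widehat K=K+(b-1)I$, so $b-1$ is the ridge we pay for positivity.

Sparsification is easily made proper. Color the points at random with $s$ colors, and keep $sK_{ij}$ exactly when $i$ and $j$ have the same color. Our subject is therefore quantization.

Say that $\widehat K$ has *precision* $q$ if its entries are integer multiples of $b/q$. Let $P_q$ be the convex hull of the off-diagonal parts of the matrices $Z/q$, where $Z$ is an integer PSD matrix with diagonal at most $q$. For symmetric $R$, let $b_q(R)$ be the least $b$ such that the off-diagonal part of $R$ lies in $bP_q$. Thus $K$ has a proper randomization with precision $q$ and range $b$ exactly when $b\ge b_q(K)$. We set

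$$B(m,q)=\max_K\, b_q(K).$$

The function $b_q$ is subadditive. Since $P_1\subseteq P_q$, the matrices $(e_i\pm e_j)(e_i\pm e_j)^T$ show that

$$b_q(R)\le b_1(R)\le\sum_{i<j}|R_{ij}| .\tag{2}$$

When $q=1$, any two nonzero feature vectors of $Z$ are equal, opposite or orthogonal. Assigning independent random signs to the lines they span, and to the zero vectors, shows that $P_1$ is generated by the matrices $xx^T$ with $x\in\{\pm1\}^m$. Precision 1 is therefore the same as one bit. By duality, $B(m,1)$ is the best constant $B$ in the inequality

$$\max_K\sum_{i<j}A_{ij}K_{ij}\ \le\ B\max_{x\in\{\pm1\}^m}\sum_{i<j}A_{ij}x_ix_j\qquad\text{for all }A,$$

whose order is known.

**Theorem 1 (upper bound [15, 16], lower bound [3])** $B(m,1)=\Theta(\log m)$.

## 3 Quantizing in Feature Space

To preserve positivity we round feature vectors, after a random projection. Both steps are familiar [2, 21], and we remove the bias caused by overflow much as in [8]. Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ with $\phi_i\in\mathbb R^m$.

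> **Project and Round**$(K,q,s,\sigma)$
>
> 1. Let $y_i=\sigma G\phi_i$, where $G$ is an $s\times m$ standard Gaussian matrix.
> 2. Round all coordinates to adjacent integers, independently and without bias, obtaining $z_i\in\mathbb Z^s$.
> 3. If $\|z_i\|^2\le q$ for all $i$, return $\widehat K_{ij}=\langle z_i,z_j\rangle/(s\sigma^2)$. Otherwise return $0$.

The output is PSD, with precision $q$ and range $b=q/(s\sigma^2)$. Projection inflates the largest squared length by a fraction of about $\sqrt{(\log m)/s}$, and rounding inflates it by about $s/q$. Balancing the two produces the cube root.

**Theorem 2** *For $1\le q\le m$,*

$$B(m,q)\le1+C\Big(\frac{\ln m}q\Big)^{1/3}+C\,\frac{\ln m}q .$$

*Proof:* For $q<4$ use Theorem 1 and (2). Otherwise let $\tau^2=18\ln m$. By Gaussian concentration and Hoeffding's inequality, with probability at least $1-2m^{-8}$ all $i$ satisfy

$$\|y_i\|\le\sigma(\sqrt s+\tau)\qquad\text{and}\qquad\langle y_i,z_i-y_i\rangle\le\tau\|y_i\|/2 .$$

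Also, $\|z_i-y_i\|^2\le s$ always. We choose $s$ and $\sigma$ so that no overflow occurs on this event. Let $\epsilon=(\tau^2/q)^{1/3}$.

If $\epsilon>1/10$, take $s=\lfloor q/4\rfloor$ and $\sigma(\sqrt s+\tau)=\sqrt q/2$. Then $\|z_i\|\le\sqrt q$ and $b=O(\tau^2/q)$.

If $\epsilon\le1/10$, take $s=\lceil\epsilon q\rceil\le2\epsilon q$ and $\sigma\sqrt s=(1-3\epsilon)\sqrt q$, so that $b=1+O(\epsilon)$. Since $\tau\le\epsilon\sqrt s$, we have $\|y_i\|\le(1-2\epsilon)\sqrt q$ and

$$\|z_i\|^2\le(\|y_i\|+\tau/2)^2+s\le\big((1-3\epsilon/2)^2+2\epsilon\big)q\le q .$$

Without the overflow test, the output would be unbiased off the diagonal. In both cases $\sigma^{-2}=O(\ln m)$ and $\mathbf E\|z_i\|^4=O(s^2(1+\sigma^4))$. By Cauchy–Schwarz, the off-diagonal entries of $R=K-\mathbf E\widehat K$ are $O(m^{-4}\ln m)$. Hence (2) gives $b_q(K)\le b+b_q(R)\le b+O(m^{-2}\ln m)$. $\square$

## 4 From Many Bits to One

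Every PSD matrix is the covariance of a Gaussian vector. By Theorem 1, it need not be the covariance of a vector that is bounded independently of $m$. We now show that integer entries change this.

**Theorem 3** *For every integer PSD matrix $Z$, of any size, there is a mean-zero random vector $\zeta$ with*

$$\mathbf E\,\zeta\zeta^T=Z\qquad\text{and}\qquad|\zeta_i|\le2\sqrt\pi\,Z_{ii}\ \text{ for all } i .$$

The linear dependence on $Z_{ii}$ is optimal. Let $Z$ list the inner products of all $v\in\mathbb Z^d$ with $\|v\|^2\le4d$. Any $\zeta$ with covariance $Z$ has the form $\zeta_v=\langle G,v\rangle$ with $\mathbf E\|G\|^2=d$. The convex hull of these $v$ contains the ball of radius $\sqrt d$, so $\max_v|\zeta_v|\ge d$ with positive probability.

Counts of short vectors in integral lattices [18] depend on the dimension, so truncating a Gaussian does not give the theorem. A qualitative version, with a far larger bound, can be derived from the recent structure theorem for Schur multipliers [6] together with [4]. Our proof instead uses the logarithmic gradient of the periodic Gaussian, a tool from lattice decoding [10], and Poisson summation as in [5]. The key is to sample that gradient according to the *square* of the periodic Gaussian.

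*Proof:* Write $Z_{ij}=\langle v_i,v_j\rangle$. Integer combinations of the $v_i$ have integer inner products, so the nonzero ones have length at least 1. They therefore form a lattice $L_0$ in their span, contained in its dual $L_0^*$.

We first embed $L_0$ in a self-dual lattice. This is classical [9], and we recall a four-squares argument for it. Let $\Lambda$ be the orthogonal sum of four copies of $L_0$, and choose an integer $N\ge1$ with $N\Lambda^*\subseteq\Lambda$. Multiplication by an integer quaternion gives a $4\times4$ integer matrix $H$ with $H^TH=(N-1)I$. Acting on the four copies, $H$ maps each of $\Lambda$ and $\Lambda^*$ into itself. Put

$$L=\{(x,\,Hx+y):x\in\Lambda^*,\ y\in\Lambda\}.$$

Inner products in $L$ have the form $N\langle x,x'\rangle+\langle Hx,y'\rangle+\langle y,Hx'\rangle+\langle y,y'\rangle$, so they are integers. The covolume of $L$ is the product of those of $\Lambda^*$ and $\Lambda$, which is 1. Hence $L=L^*$, and $L$ contains an isometric copy of $L_0$.

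Let $n$ be the dimension of $L$. By Poisson summation,

$$f(x):=\sum_{v\in L}e^{-2\pi\|x+v\|^2}=2^{-n/2}\sum_{w\in L}e^{-\pi\|w\|^2/2}\,e^{2\pi\mathrm i\langle w,x\rangle}.$$

Draw $X$ from the torus $\mathbb R^n/L$ with density proportional to $f^2$, and set

$$G=\pi^{-1/2}\,\nabla\ln f(X),\qquad\zeta_i=\langle G,v_i\rangle .$$

Since $f$ is even, $\mathbf EG=0$. For any unit vector $u$, Parseval's identity gives

$$\mathbf E\langle G,u\rangle^2=\frac{\int(\partial_uf)^2}{\pi\int f^2}=4\pi\,\frac{\sum_{w\in L}\langle w,u\rangle^2e^{-\pi\|w\|^2}}{\sum_{w\in L}e^{-\pi\|w\|^2}} .$$

The function $h(w)=\big(\langle w,u\rangle^2-\frac1{4\pi}\big)e^{-\pi\|w\|^2}$ has Fourier transform $-h$. As $L=L^*$, Poisson summation forces $\sum_{w\in L}h(w)=0$. Thus $\mathbf E\langle G,u\rangle^2=1$ for every $u$, and $\mathbf E\zeta\zeta^T=Z$.

Finally, the function

$$\ln f(x)+2\pi\|x\|^2=\ln\sum_{v\in L}e^{-4\pi\langle x,v\rangle-2\pi\|v\|^2}$$

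is convex. So for all $x$ and all $v\in L$,

$$0=\ln f(x+v)-\ln f(x)\ge\langle\nabla\ln f(x),v\rangle-2\pi\|v\|^2 .$$

Taking $v=\pm v_i$ gives the bound on $\zeta_i$. $\square$

**Theorem 4** *Every Gram matrix satisfies $b_q(K)\le b_1(K)\le4\pi q\,b_q(K)$. In particular, $B(m,q)\ge c\,(\ln m)/q$.*

*Proof:* Let $\widehat K=(b/q)Z$ be a proper randomization with precision $q$ and range $b$. Given $Z$, draw $\zeta$ from Theorem 3. The vector $\sqrt{b/q}\,\zeta$ has covariance $\widehat K$ and coordinates bounded by $\sqrt{4\pi qb}$. Round these coordinates to $\pm\sqrt{4\pi qb}$, independently and without bias. The outer product of the result is a one-bit proper randomization with range $4\pi qb$. The remaining claims follow from (2) and Theorem 1. $\square$

Note that the comparison does not involve $m$. If some fixed precision and range suffice for a kernel on all training sets, then one bit suffices too, with bounded range. The Gaussian kernel is of this kind, since its random Fourier features [17] are bounded. The linear kernel on the unit ball of Hilbert space is not.

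## 5 Arbitrary Number Formats

One might hope to do better with floating point, or with a codebook that is itself chosen at random. In this section we rule this out. As in [3, 15], the hard instance is the linear kernel on points of a sphere. We repeat each point many times, which forces the average feature vector of its copies to depend almost linearly on the point.

**Lemma 5** *Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors, the first $d$ being the standard basis. Let $b\ge1$, $0<\delta<1$ and $m\ge n\lceil3nb^2/\delta^3\rceil$. There is an $m\times m$ Gram matrix for which every proper randomization with range $b$ has the following property with positive probability. If $S$ is the set of feature vectors of $\widehat K$, then there is a linear map $T$ with $\|T\|_F^2\ge(1-\delta)d$ such that each $Tx_i$ is within $\delta$ of $\operatorname{conv}S$.*

*Proof:* Take the Gram matrix of $r=\lceil3nb^2/\delta^3\rceil$ copies of each $x_i$, padded with zeros. Let $\bar v_i\in\operatorname{conv}S$ be the average feature vector of the copies of $x_i$. Then $\mathbf E\langle\bar v_i,\bar v_j\rangle=\langle x_i,x_j\rangle$ for $i\ne j$, and

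$$1-1/r\le\mathbf E\|\bar v_i\|^2\le1+b/r .$$

Define $Te_k=\bar v_k$ for $k\le d$. We can write $\bar v_i-Tx_i=\sum_ja_j\bar v_j$ with $\sum_ja_jx_j=0$ and $\sum_ja_j^2\le2$. Hence

$$\mathbf E\|\bar v_i-Tx_i\|^2=\sum_ja_j^2\,(\mathbf E\|\bar v_j\|^2-1)\le2b/r .$$

Let $\Delta=\max_i\|\bar v_i-Tx_i\|$ and $Y=\|T\|_F^2/d-b\Delta^2/\delta^2$. Then $\mathbf EY\ge1-3nb^2/(r\delta^2)\ge1-\delta$, so $Y\ge1-\delta$ with positive probability. Since $\|T\|_F^2/d\le b$, both conclusions hold on this event. $\square$

We will need a standard fact about the factorization norm, of the kind used in communication complexity [14]. Recall that $\gamma_2(W)$ is the infimum of $\sup\|a\|\cdot\sup\|a'\|$ over representations $W(x,y)=\langle a(x),a'(y)\rangle$, and that it is a norm. Let $x,y$ be independent random variables, and let the bounded function $A(x,y)$ have norm $\|A\|$ as an integral operator between their $L^2$ spaces. Then

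$$\big|\mathbf E\,A(x,y)\,e^{\mathrm iW(x,y)}\big|\le e^{\gamma_2(W)}\,\|A\| .\tag{3}$$

Indeed, $W^p=\langle a^{\otimes p},a'^{\otimes p}\rangle$. Expanding in coordinates and applying Cauchy–Schwarz gives $|\mathbf E\,AW^p|\le\gamma_2(W)^p\|A\|$, and we sum the exponential series.

The classical bound for sets with few inner products [11] limits their size in terms of the ambient dimension, which we do not control. The next lemma is a substitute that holds in any ambient dimension.

**Lemma 6** *Let $S$ be a finite subset of the unit ball whose inner products, including squared lengths, take at most $Q$ values. Let $0<r\le2$. Suppose that every point of some $k$-dimensional ball of radius $r$ about the origin is within $r/100$ of $\operatorname{conv}S$. Then*

$$k\le CQ\,r^{-4}\ln(4/r).$$

*Proof:* Identify the span of the ball with $\mathbb R^k$, and let $N=\lceil10^4/r^2\rceil$. An average of $N$ independent samples from a distribution on $S$ has mean squared deviation at most $1/N$ (Maurey's argument). So for each $x\in\{\pm1\}^k$ we can fix $v_1(x),\dots,v_N(x)\in S$ whose average $u(x)$ is within $r/50$ of $rx/\sqrt k$. Then

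$$\langle u(x),u(y)\rangle=\frac{r^2}k\langle x,y\rangle+W_0(x,y),\qquad\gamma_2(W_0)\le0.041\,r^2 .\tag{4}$$

Next we use the device behind Turán's first main theorem [20]. Let $a_1,\dots,a_Q$ include all the inner products. Put $\omega=\pi k/(4r^2N^2)$ and $\theta=\omega/(NQ)$. Let

$$P(z)=\prod_{l=1}^Q\big(1-ze^{-\mathrm i\theta a_l}\big),$$

and let $R$ be the Taylor polynomial of degree $NQ$ of $1/P$ at $0$. The polynomial $1-PR$ equals 1 at each point $e^{\mathrm i\theta a_l}$, and it involves only the degrees $NQ+1,\dots,NQ+Q$. The coefficients of $P$ and $R$ are dominated by those of $(1+z)^Q$ and $(1-z)^{-Q}$. We obtain frequencies $\omega_j\in[\omega,(1+1/N)\omega]$ and coefficients $c_j$ with

$$\sum_jc_je^{\mathrm i\omega_ja_l}=1\ \text{ for all } l,\qquad\sum_j|c_j|\le2^Q\binom{NQ+Q}Q\le(2e(N+1))^Q .$$

Apply this identity to each of the $N^2$ numbers $\langle v_s(x),v_t(y)\rangle$, multiply the results, and average over independent uniform $x,y$. It follows that some choice of $\omega_{st}\in[\omega,(1+1/N)\omega]$ satisfies

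$$\Big|\mathbf E\exp\Big(\mathrm i\sum_{s,t}\omega_{st}\langle v_s(x),v_t(y)\rangle\Big)\Big|\ge(2e(N+1))^{-QN^2}.\tag{5}$$

By (4), the sum in the exponent equals $\frac\pi4\langle x,y\rangle+W(x,y)$, where

$$\gamma_2(W)\le\omega N^2\,(0.041\,r^2+1/N)\le0.04\,k .$$

The operator with kernel $e^{\mathrm i\pi\langle x,y\rangle/4}$ is the $k$th tensor power of one with eigenvalues $\cos\frac\pi4$ and $\mathrm i\sin\frac\pi4$, so its norm is $2^{-k/2}$. By (3), the left side of (5) is at most $e^{-0.3k}$. Thus $0.3k\le QN^2\ln(2e(N+1))$. $\square$

**Theorem 7** *For every $m$ and $b\ge1$ there is an $m\times m$ Gram matrix for which every proper randomization with range $b$ has, with positive probability, at least*

$$\frac{c\,\ln m}{b^2\ln(2b)}$$

*distinct entries.*

Together with Theorem 2, this shows that for each fixed range $b>1$ the optimal word length is $\log_2\log m\pm O(1)$ bits.

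*Proof:* We may assume that $m$ is large and $b\le\ln m$, since the claim is otherwise trivial. Let $d=\lfloor(\ln m)/5\rfloor$. Extend the standard basis to a maximal $1/2$-separated subset of the unit sphere in $\mathbb R^d$. This set has at most $5^d$ points, and its convex hull contains the ball of radius $1/2$.

Lemma 5 applies with $\delta=10^{-3}$. Consider an outcome as in that lemma, with $Q$ distinct entries. By convexity, $Tx$ is within $\delta$ of $\operatorname{conv}S$ whenever $\|x\|\le1/2$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $T$. If $\sigma_k\ge1/2$, then Lemma 6 applies to $S/\sqrt b$ with $r=\sigma_k/(2\sqrt b)$. It gives $k\sigma_k^4\le D$, where $D=CQb^2\ln(2b)$. Therefore

$$0.999\,d\le\sum_k\sigma_k^2\le\frac d4+\sum_{k\le d}\sqrt{D/k}\le\frac d4+2\sqrt{Dd},$$

and $D\ge d/8$. $\square$

## 6 Keeping the Range Close to One

We return to equally spaced levels and show that both losses of Project and Round are unavoidable. Range $1+\epsilon$ will force the map $T$ to have about $d\approx\epsilon^{-2}\log m$ large singular values. Integrality will then force a rounding error of order $d/q$.

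Here the training set is much smaller than a net of the sphere, so a lattice might be tailored to it. The next lemma shows that random points cannot be fitted in this way. Its middle step adapts the sampling method of dense property testing [12].

**Lemma 8** *Let $d$ be even, let $d^{10}\le n\le e^d$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$. With probability $1-o(1)$ as $d\to\infty$, the following holds. Let $T$ be any linear map from $\mathbb R^d$ to a Euclidean space with $\|T\|\le d$ and with $d/2$ singular values at least 3. If $u_1,\dots,u_n$ have all their inner products in $2\pi\mathbb Z$, then*

$$\frac1n\sum_i\|u_i-Tg_i\|^2>\frac d{2000}.$$

*Proof:* Let $\psi(u,u')=1-\cos\langle u,u'\rangle$. Let $U$ be the set of points of $d^{-10}\mathbb Z^{d^3}$ of norm at most $3d^2$, so that $\ln|U|\le d^4$. Say that a point is *near* $V\subseteq U$ if it is within $\sqrt d/20$ of $V$.

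*The good event.* Let $t=d^5$. Given $y\in U^t$ and a matrix $T$ with $d$ columns from $U$, let $X=Tg$ for a standard Gaussian $g$, and define

$$V_1=\Big\{u\in U:\frac1t\sum_{k}\psi(u,y_k)\le\frac1{10}\Big\},$$

$$V_2=\Big\{u\in U:\mathbf E\big[\psi(p_1(X),u)\mid X\text{ near }V_1\big]\le\frac12\Big\}.$$

Here $p_a$ is the nearest-point map to $V_a$, with ties broken by a fixed order. We take $V_2=\emptyset$ if the conditioning event has probability zero.

There are at most $e^{2d^9}$ pairs $(T,y)$. By Hoeffding's inequality, with probability $1-o(1)$ every pair satisfies, for $a=1,2$,

$$\Pr[X\text{ near }V_a]\ge\frac1n\,\#\{i:Tg_i\text{ near }V_a\}-\frac1{20}.\tag{6}$$

With probability $1-o(1)$ we also have $\|g_i\|\le d$ for all $i$. Fix such a sample, and suppose that some $T,u_1,\dots,u_n$ violate the lemma. Then $\|u_i-Tg_i\|^2\le d/1000$ on a set $I$ of at least $n/2$ indices. Below, $\operatorname{avg}$ denotes an average over $I$.

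*Reducing the dimension.* Let $w_i$ be the component of $u_i$ orthogonal to the image of $T$. The matrix $\operatorname{avg}_iw_iw_i^T$ has trace at most $d$. Delete from each $u_i$ the part $w_i'$ of $w_i$ that is orthogonal to the top $d^3-d$ eigenvectors of this matrix. The sum of the squares of the remaining eigenvalues is

$$\operatorname{avg}_{i,j}\langle w_i',w_j'\rangle^2\le d^2/(d^3-d).$$

After the deletion, therefore, $\operatorname{avg}_{i,j}\psi(u_i,u_j)=o(1)$, and all vectors lie in a copy of $\mathbb R^{d^3}$.

Now round the columns of $T$, and the $u_i$ with $i\in I$, to points of $U$. Each moves by at most $d^{-8.5}$. Keeping the same names, we find that $T$ has $d/2$ singular values at least 2, that $\|u_i-Tg_i\|\le\sqrt d/20$ on $I$, and that $\operatorname{avg}_{i,j}\psi(u_i,u_j)\le1/40$.

*Passing to the Gaussian distribution.* Sample $y_1,\dots,y_t$ uniformly from $(u_j)_{j\in I}$. By Hoeffding's inequality and a union bound, some outcome satisfies

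$$\Big|\frac1t\sum_k\psi(u,y_k)-\operatorname{avg}_j\psi(u,u_j)\Big|\le\frac1{20}\qquad\text{for all }u\in U.$$

Use this $y$, with the rounded $T$, to define $V_1$ and $V_2$. At least half of the $i\in I$ have $\operatorname{avg}_j\psi(u_i,u_j)\le1/20$, and for these $u_i\in V_1$. Conversely, every $u\in V_1$ has $\operatorname{avg}_j\psi(u,u_j)\le3/20$. Averaging this over $u=p_1(X)$ and using Markov's inequality, at least half of the $j\in I$ have $u_j\in V_2$. By (6), $\Pr[X\text{ near }V_a]\ge1/5$ for $a=1,2$.

Let $X'$ be an independent copy of $X$. The definition of $V_2$ gives

$$\mathbf E\big[\mathbf 1\{X\text{ near }V_1\}\,\mathbf 1\{X'\text{ near }V_2\}\cos\langle p_1(X),p_2(X')\rangle\big]\ge\frac1{50}.\tag{7}$$

*The contradiction.* There is a linear isometric embedding $J$ of $\mathbb R^{d/2}$ with $TT^T\succeq4JJ^T$. We may thus write $X=z+2Jh$ and $X'=z'+2Jh'$, where $z,z',h,h'$ are independent and $h,h'$ are standard Gaussians. Restricting (7) to $\|h\|,\|h'\|\le\sqrt d$ changes it by $o(1)$.

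Condition on $z,z'$. Write $p_1(X)=X+\eta$ and $p_2(X')=X'+\eta'$, where $\|\eta\|,\|\eta'\|\le\sqrt d/20$ on the events in (7). Apart from terms that depend on only one of $h$ and $h'$, the inner product in (7) equals $4\langle h,h'\rangle+W$, where

$$W=\langle2Jh,\eta'\rangle+\langle\eta,2Jh'\rangle+\langle\eta,\eta'\rangle .$$

On the product set under consideration, $\gamma_2(W)\le0.21\,d$.

By Plancherel's theorem, the kernel $e^{4\mathrm i\langle h,h'\rangle}$ has norm $(\pi/2)^{d/4}$ with respect to Lebesgue measure on $\mathbb R^{d/2}$. The Gaussian density is at most $(2\pi)^{-d/4}$, so the norm with respect to Gaussian measure is at most $2^{-d/2}$. Multiplying by indicators and phases of one variable cannot increase it. By (3), the left side of (7) is at most $o(1)+e^{0.21d}\,2^{-d/2}=o(1)$, a contradiction. $\square$

**Theorem 9** *Let $m$ be sufficiently large and $m^{-1/100}\le\epsilon\le10^{-7}$. If $B(m,q)\le1+\epsilon$, then $q\ge c\,\epsilon^{-3}\ln m$.*

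*Proof:* Set

$$d=2\Big\lfloor\frac{\ln m}{4000\,\epsilon^2}\Big\rfloor,\qquad n=\lfloor m^{1/3}\rfloor,\qquad p=\frac{\epsilon^2}{2d}\,e^{-128\epsilon^2d}.$$

Then $d^{10}\le n\le e^d$, $d\ge80/\epsilon$ and $p\ge m^{-0.11}$. Draw $g_1,\dots,g_n$ as in Lemma 8 and let $x_i=g_i/\|g_i\|$. We fix an outcome satisfying the conclusion of that lemma and the following three conditions.

1. $\frac1n\sum_ix_ix_i^T\succeq(1-\epsilon)I/d$.
2. $\frac1n\sum_i(1-\|g_i\|/\sqrt d)^2\le20/d$.
3. Every set $\{x:x^TMx>1+5\epsilon\}$ of spherical measure at least $p$ contains some $x_i$.

Each condition holds with probability at least $0.9$. For the first two, use Markov's inequality: the expected squared Frobenius distance of the first average from $I/d$ is at most $1/n$, and the second average has mean at most $2/d$. For the third, use the $\epsilon$-net theorem [13]. It says that in a class of VC dimension $\nu$, a sample of size $C(\nu/p)\ln(\nu/p)$ meets all sets of measure at least $p$ with probability at least $0.9$. Here $\nu\le d^2+1$.

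Apply Lemma 5 to the standard basis together with the $x_i$, taking $b=1+\epsilon$ and $\delta=\epsilon$. From a proper randomization with precision $q$ and range $b$ we obtain $S$ and $T$. Each of our unit vectors has $\|Tx\|^2\le(\sqrt b+\epsilon)^2\le1+4\epsilon$. In particular, $M=T^TT$ satisfies $(1-\epsilon)d\le\operatorname{tr}M\le2d$.

*The map $T$ has $d/2$ singular values at least $1/2$.* Suppose not. Let $\alpha$ and $\beta$ be the means of the upper and lower halves of the spectrum of $M$. Then $\beta\le1/4$ and $\alpha-\beta\ge1$. For a uniform unit vector $x$, let $1/2+s$ be the squared length of its projection on the upper $d/2$ eigenvectors. Then

$$\mathbf E[x^TMx\mid s]=(\alpha+\beta)/2+s(\alpha-\beta),$$

which is at least $1+6\epsilon$ when $s\ge7\epsilon$. Since $x^TMx\le2d$, for such $s$ we have $\Pr[x^TMx>1+5\epsilon\mid s]\ge\epsilon/(2d)$.

The density of $s$ on $[-1/2,1/2]$ is $(1-4s^2)^{d/4-1}$ times a constant that is at least 1. Hence $\Pr[7\epsilon\le s\le8\epsilon]\ge\epsilon\,e^{-128\epsilon^2d}$. Condition 3 now yields an $x_i$ with $\|Tx_i\|^2>1+5\epsilon$, which is impossible.

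*The rounding error is small.* Since $Tx_i$ is within $\epsilon$ of $\operatorname{conv}S$, some $v_i\in S$ has $\langle v_i,Tx_i\rangle\ge\|Tx_i\|^2-\epsilon\|Tx_i\|$. As $\|v_i\|^2\le1+\epsilon$, this gives

$$\|v_i-Tx_i\|^2\le1+4\epsilon-\|Tx_i\|^2 .$$

By condition 1, the right side averages to at most $6\epsilon$. By condition 2,

$$\frac1n\sum_i\big\|v_i-Tg_i/\sqrt d\big\|^2\le12\epsilon+80/d\le13\epsilon .$$

Let $\omega_0=d/(10^5\epsilon)$ and suppose that $2\pi q\le\omega_0$. Choose an integer multiple $\omega$ of $2\pi q/b$ in $[\omega_0,2\omega_0]$. The vectors $u_i=\sqrt\omega\,v_i$ have inner products in $2\pi\mathbb Z$. The map $T'=\sqrt{\omega/d}\,T$ has norm at most $d$, and it has $d/2$ singular values at least 3. Yet

$$\frac1n\sum_i\|u_i-T'g_i\|^2\le13\epsilon\omega<d/2000,$$

contradicting Lemma 8. Hence $q>\omega_0/(2\pi)\ge c\,\epsilon^{-3}\ln m$. $\square$

**Theorem 10** *For all sufficiently large $m$ and all $1\le q\le m^{1/50}$, the estimate (1) holds with absolute implied constants.*

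*Proof:* The upper bound is Theorem 2. Let $\theta=(\ln m)/q$. If $\theta$ exceeds a large constant, the lower bound follows from Theorem 4. Otherwise take $\epsilon=c'\theta^{1/3}$ for a small enough constant $c'$. This $\epsilon$ lies in the range of Theorem 9 and $q<c\,\epsilon^{-3}\ln m$, so $B(m,q)>1+\epsilon$. $\square$

## 7 Conclusion

Requiring a randomized kernel to be a kernel raises the word length, at bounded range, from one bit to $\log_2\log m\pm O(1)$ bits. In fixed point, range $1+\epsilon$ costs $\log_2\log m+3\log_2(1/\epsilon)\pm O(1)$ bits for $m^{-1/100}\le\epsilon\le1$. By duality, (1) is also a Grothendieck inequality that is tight up to constants. It measures the loss when a semidefinite program with an off-diagonal objective is restricted to matrices $Z/q$ with $Z$ an integer PSD matrix.

These results concern representation. Project and Round starts from a factorization of $K$ and produces strongly dependent entries, so we claim neither the speed nor the $O(\sqrt m)$ spectral error of independent rounding. Two questions remain for unequally spaced levels: whether the factor $b^2\ln(2b)$ in Theorem 7 can be reduced to $b$, and whether such levels can improve on $\epsilon^{-3}$.
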